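# Lower Bounds on the Bias of Entropy Calibration to the Pooled Population in Multi-Regional Clinical Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-regional clinical trial (MRCT), entropy calibration matches every region to the covariate moments of a common target before restricted mean survival time (RMST) effects are compared. A natural target is the pooled trial population. We determine how far higher moments can reduce the bias for this target.

Suppose the covariates lie in a cube, the pooled density and the regional membership probabilities are bounded below, and the initial imbalance is $D_0>0$. In every such trial, calibration on polynomials of degree at most $k$ leaves an imbalance above $(D_0/2)^{Nk}$ in some region. Here $N$ depends only on the number of regions, the dimension and the two lower bounds. This order is attained up to the constant in the exponent. It bounds from below the worst-case RMST error over Cox models with unrestricted coefficients.

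For two regions we find the best possible geometric rate, as an upper limit in $k$, in closed form. It is attained by a membership probability built from the elliptic modular function. For categorical covariates with full support, main-effect calibration of $M$ regions can be exact only if membership depends on at most $M-1$ covariates, and this number is sharp.

## 1 Introduction

### 1.1 Calibration Weighting in MRCT

The regions of an MRCT enroll different mixes of patients, so their treatment effects can differ for reasons unrelated to the regions themselves. Hua, Hong and Wang (2024) remove these differences by calibration weighting (CW). Each region receives entropy balancing weights (Hainmueller, 2012) that reproduce the first $k$ covariate moments of a common target. The weighted RMST differences are compared by a Wald test and combined if the test does not reject.

Their consistency proofs for the Kaplan–Meier, Hájek and augmented estimators use a log-linear sampling model. Under that model, the limiting weights equal the density ratio between the target and the region. They suggest that $k\le2$ is often enough, and they leave weaker assumptions to future work.

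### 1.2 External and Pooled Targets

For an external target, all the density ratios can be log-linear at once. In their analysis of the PLATO trial, however, Hua et al. take the target to be the mixture of the regions. The correct weight in Region $r$ is then proportional to $1/f_r(x)$, where $f_r(x)$ is the probability that a participant with covariates $x$ belongs to that region. Exact calibration requires $f_r=e^{P_r}$ for polynomials $P_r$, and hence
$$e^{P_1}+\dots+e^{P_M}=1. \tag{1.1}$$
This is the identity behind the theorems of Picard and Borel (1897). On a cube, its only real polynomial solutions are constants. We ask how nearly it can hold, since this decides how much higher moments can achieve.

Earlier theory gives upper bounds and conditions for consistency. Zhao and Percival (2017) prove double robustness when one group is calibrated to another. Chan, Yam and Zhang (2016) prove efficiency when two groups are calibrated to their union with a growing basis. Barron and Sheu (1991) bound the approximation error of polynomial exponential families from above.

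It is also known that entropy weights are restrictive for two groups and a pooled target. Josey et al. (2021) change the divergence for this estimand. Källberg and Waernbaum (2023) and Barnard, Huling and Wolfson (2025) study the propensity models that the weights imply. Huang et al. (2021) show by simulation that higher moments help. To our knowledge, no lower bound in terms of $k$ was available for the pooled target, even for two groups.

### 1.3 Objectives

We prove a lower bound that holds in every trial satisfying two overlap and support assumptions, however favorable its recruitment mechanism. The main step is a stability theorem for (1.1). We then find the sharp rate for two regions and an exact threshold for categorical covariates.

Section 2 gives the setting, and Section 3 defines the residual imbalance. Section 4 states the results. Section 5 gives an example and returns to PLATO. Section 6 discusses the scope of the results. All proofs are in the Supplementary Materials.

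## 2 Basic Setup

### 2.1 Notations and MRCT Data Structure

There are $M\ge2$ regions with shares $\alpha_r>0$ that sum to one. Region $r$ enrolls $n_r$ independent patients, whose covariates $X\in\mathbb R^p$ have distribution $F_r$. A fixed number $n_{r1}$ of them, with $0<n_{r1}<n_r$, is randomized to treatment ($Z=1$) independently of the covariates. Let $n=\sum_rn_r$.

The pooled target and the membership probabilities are
$$F^*=\sum_{r=1}^M\alpha_rF_r,\qquad f_r=\alpha_r\frac{dF_r}{dF^*},\qquad \sum_{r=1}^Mf_r=1 .$$
We write $G(\varphi)=\int\varphi\,dG$ and $\mathrm{TV}(G,G')=\sup_A|G(A)-G'(A)|$.

### 2.2 Restricted Mean Survival Time

For an event time $T$ and a truncation time $t^*$, let $m_{rz}(x)$ be the mean of $\min(T,t^*)$ in Region $r$ given $X=x$ and $Z=z$. Our lower bounds use only uncensored outcomes from the Cox models
$$\text{hazard}(t\mid X,Z)=\exp(\beta_{r0}+\beta_{r1}Z+Z\beta_{r2}^TX), \tag{2.1}$$
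with unrestricted coefficients. They therefore also hold for any larger class of outcome and censoring distributions.

### 2.3 Estimands and Assumptions

The estimand is $\Delta_r=F^*(m_{r1}-m_{r0})$. The hypothesis of regional consistency is $H_0:\Delta_1=\dots=\Delta_M$. Except when we treat categorical covariates, we assume the following for some $\kappa\ge1$.

**Assumption 1 (Continuous covariates).** $F^*$ is supported on $\mathcal X=[-1,1]^p$ and has a density of at least $1/\kappa$ there.

**Assumption 2 (Regional overlap).** $f_r\ge1/\kappa$ for every $r$.

We do not assume that the densities or the $f_r$ are smooth.

## 3 Calibration Weights in MRCT

### 3.1 The Calibration Weights

Suppose the calibrated functions are polynomials of total degree at most $k$. The entropy weights in Region $r$ are then proportional to $\exp\{-\hat P_r(X_{ri})\}$ for a polynomial $\hat P_r$ of degree at most $k$. Without censoring, the weighted Kaplan–Meier and Hájek estimators coincide. Both equal the difference $\hat\Delta_r$ between the weighted means of $\min(T,t^*)$ in the two arms.

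Let $Q_{rk}$ be the distribution of the form $dQ_{rk}\propto e^{-P}dF_r$, with $\deg P\le k$, that shares all moments of total degree at most $k$ with $F^*$. It exists and is unique, because $F_r$ and $F^*$ have compact support and the same null sets (Csiszár, 1975). It is the large-sample limit of the calibrated region.

### 3.2 Residual Imbalance

Let $H=\{x:u^Tx>c\}$ be a random half-space, with $u$ uniform on the unit sphere and $c$ independently uniform on $[-\sqrt p,\sqrt p]$. Define
$$d(G,G')=\mathbb E_H|G(H)-G'(H)|,\qquad D_k=\max_r d(Q_{rk},F^*).$$
The metric $d$ is a multiple of the sliced Wasserstein distance. Since $d\le\mathrm{TV}$, lower bounds for $d$ also hold for total variation.

The number $D_0=\max_rd(F_r,F^*)$ is the imbalance before calibration. It is zero only when all the $F_r$ coincide.

## 4 Lower Bounds for Calibration to the Pooled Population

### 4.1 Any Number of Regions

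We allow each $F_r$ to be replaced by a nearby distribution, so that the bound also covers empirical distributions.

**Theorem 1.** *There is a constant $N=N(M,p,\kappa)$ with the following property. Suppose Assumptions 1 and 2 hold and $D_0>0$. For $k\ge1$, put*
$$\varepsilon_k=(D_0/2)^{Nk}.$$
*Let $G_r$ be any distributions on $\mathcal X$ with $d(G_r,F_r)\le\varepsilon_k$. Let $dQ_r\propto e^{-P_r}dG_r$ for any real polynomials $P_r$ of degree at most $k$. Then*
$$\max_r d(Q_r,F^*)>\varepsilon_k .$$
*In particular, $D_k>(D_0/2)^{Nk}$ for every $k\ge1$.*

*Conversely, for each $M$ and $p$ there are trials with a fixed $\kappa$ and arbitrarily small $D_0>0$ in which $D_k\le(C_pD_0)^{k+1}$ for every $k$.*

The polynomials need not come from exact moment matching. Selecting among the monomials, penalizing the coefficients or choosing them by an oracle does not avoid the bound.

### 4.2 RMST Estimators and the Regional Consistency Test

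**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $D_0>0$.*

*(i) Calibrate on a fixed set of polynomials of degree at most $k$, and let $n\to\infty$ with $n_r/n\to\alpha_r$ and $n_{r1}/n_r\to1/2$. There is a model (2.1) satisfying $H_0$ in which some $\hat\Delta_r$ has asymptotic bias larger than $t^*\varepsilon_k$ in absolute value. In this model the Wald test, with any positive variance estimates that tend to zero, rejects with probability tending to one. The same holds for the augmented estimator with a linear working regression.*

*(ii) Suppose $n_{r1}\ge M^2\varepsilon_k^{-2}$ for all $r$. Let the $\hat P_r$ be any polynomials of degree at most $k$ computed from the covariates and treatment assignments. Then for some region and some model (2.1),*
$$\mathbb E|\hat\Delta_r-\Delta_r|\ge\frac{t^*\varepsilon_k}{3M}.$$

Consider a fixed trial whose arms grow in proportion to $n$. By part (ii), if $k=o(\log n)$, the worst-case error over (2.1) decreases more slowly than every power of $n$. Uniform root-$n$ accuracy therefore needs $k$ of order at least $\log n$.

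### 4.3 The Sharp Rate for Two Regions

For $0<s<1$, let
$$K(s)=\int_0^{\pi/2}\frac{dv}{\sqrt{1-s^2\sin^2v}},\qquad \mu(s)=\frac\pi2\,\frac{K(\sqrt{1-s^2})}{K(s)} .$$
The function $\mu$ is strictly decreasing. For $0<a<b<1$, define
$$\theta(a,b)=\exp\left\{-\mu\left(\frac{\mu(\sqrt a)-\mu(\sqrt b)}{\mu(\sqrt a)+\mu(\sqrt b)}\right)\right\}.$$

**Theorem 2.** *Let $M=2$, and suppose Assumptions 1 and 2 hold. If $f_1$ has essential infimum $a$ and essential supremum $b>a$, then*
$$\limsup_{k\to\infty}D_k^{1/k}\ge\theta(a,b).$$
*For all $0<a<b<1$ and every $F^*$ satisfying Assumption 1, some $f_1$ with this range attains equality. For that $f_1$, equality also holds with $d$ replaced by $\mathrm{TV}$.*

Thus the best rate depends only on the range of the membership probability. It does not depend on the dimension or on the pooled density.

### 4.4 Categorical Covariates

**Theorem 3.** *Let $X_1,\dots,X_p$ be categorical with at least two levels each, and let every covariate pattern have positive probability in every region. Let $Q_r$ be the result of calibrating $F_r$ to $F^*$ on all main effects.*

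*(i) If $Q_r=F^*$ for all $r$, then $(f_1,\dots,f_M)$ depends on at most $M-1$ of the covariates. This number is attained whenever $p\ge M-1$.*

*(ii) Let $M=2$. Starting from one pattern, suppose that changing one covariate changes $f_1$ by $A$, and that changing a different covariate changes it by $B$. Then*
$$\max_{r,x}\left|\log\frac{dQ_r}{dF^*}(x)\right|\ge\frac{|AB|}4 .$$

## 5 Examples

### 5.1 Log-Linear Recruitment

Let $M=2$ and $f_1(x)=1/(1+e^{-\beta x_1})$ with $\beta>0$. This arises when both regions recruit from a common population with log-linear sampling scores. First moments would calibrate both regions exactly to that common population. For the pooled target, Web Appendix D shows that
$$\limsup_{k\to\infty}D_k^{1/k}=\frac{\beta}{\pi+\sqrt{\pi^2+\beta^2}}. \tag{5.1}$$

When $\beta=\log9$, the membership probability runs from 0.1 to 0.9, and (5.1) is about 0.315. By Theorem 2, no recruitment mechanism with this range has a rate below $\theta(0.1,0.9)\approx0.115$.

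### 5.2 The PLATO Trial

Hua et al. calibrate to the pooled population on the main effects of seven categorical variables. Suppose every pattern is possible in every region. By Theorem 3, the limiting weights can all be correct only if membership depends on at most one of the seven variables in their two-region analysis. In their four-region analysis, it can depend on at most three.

The standardized mean differences cannot reveal a failure, because calibration sets them to zero. We do not have the PLATO data and make no claim about the size of the bias in that trial.

## 6 Discussion

Under Assumptions 1 and 2, higher moments reduce the residual imbalance at best geometrically. With two regions, Theorem 2 gives the best ratio. The constant $N$ in Theorem 1 comes from compactness and is not explicit. The sharp ratio for $M\ge3$ remains open.

The imbalance is present in every such trial with $D_0>0$, but the bias depends on the outcome model. In our uncensored setting it vanishes when $m_{r1}-m_{r0}$ is linear in the calibrated functions.

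The bias can also cancel between regions. Suppose recruitment from a common population is log-linear in the calibrated functions. Then the $F_r$ lie in one exponential family, so their calibrated limits coincide. If the conditional effect is also the same in all regions, the bias cancels in the consistency test but remains in the global estimate.

Our bounds concern entropy weights with polynomial or main-effect constraints. They do not apply to all estimators. Under log-linear recruitment with calibrated functions $g$ that include a constant,
$$\log f_r=\eta_r^Tg-\log\sum_s\exp(\eta_s^Tg).$$
Adding the last term as one further calibrated function removes the obstruction at the population level. Its coefficients can be estimated by a multinomial regression of region on the covariates.

## Supplementary Materials

We use the standard polynomial inequalities of Markov and Bernstein (DeVore and Lorentz, 1993). In particular, a polynomial of degree at most $k$ satisfies $\|\partial_jP\|_\infty\le k^2\|P\|_\infty$ on $\mathcal X$.

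### Web Appendix A: Three Lemmas on Calibration

Constants in this appendix depend only on $p$ and $\kappa$.

**Lemma 1.** *For distributions $G,G'$ on $\mathcal X$ and smooth $\varphi$,*
$$|G(\varphi)-G'(\varphi)|\le C_p\,d(G,G')\,\|\varphi\|_{C^{p+2}(\mathcal X)}.$$

**Proof.** Extend $\varphi$ to a function supported in $[-2,2]^p$ with comparable $C^{p+2}$ norm. Its Fourier transform satisfies $|\hat\varphi(\xi)|\le C_p\|\varphi\|_{C^{p+2}}(1+|\xi|)^{-p-2}$.

The signed measure $\nu=G-G'$ has total mass zero. Hence, for a unit vector $u$ and $t>0$,
$$\int e^{itu^Tx}d\nu(x)=it\int_{-\sqrt p}^{\sqrt p}e^{itc}\,\nu\{u^Tx>c\}\,dc .$$
Insert this into the Fourier inversion formula in polar coordinates. The integral over $(u,c)$ is at most a constant times $d(G,G')$. The radial integral is $\int_0^\infty t^p(1+t)^{-p-2}dt<\infty$. ∎

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. There are constants $c,C>0$ with the following property. Let $G_r$ and $dQ_r=\alpha_re^{-P_r}dG_r$ be distributions on $\mathcal X$, where $\deg P_r\le k$ and $k\ge1$. Suppose $d(G_r,F_r)\le\varepsilon$ and $d(Q_r,F^*)\le\varepsilon$ for all $r$, where $\varepsilon>0$. Put $h=\varepsilon^{1/(2p+3)}$. If $k^2h\le c$, then*
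$$\|P_r\|_\infty\le B_0:=2(1+\log\kappa),\qquad \Big\|\sum_re^{P_r}-1\Big\|_\infty\le CMk^2h .$$

**Proof.** Fix $x\in\mathcal X$ and a cube $J\subset\mathcal X$ of side $h$ that contains $x$. Rescale a fixed smooth bump to get $\varphi\ge0$ supported in $J$, with integral $h^p$ and $\|\varphi\|_{C^{p+2}}\le Ch^{-p-2}$.

By Lemma 1, both $Q_r(\varphi)-F^*(\varphi)$ and $\alpha_rG_r(\varphi)-F^*(f_r\varphi)$ are $O(h^{p+1})$. Also $F^*(\varphi)\ge F^*(f_r\varphi)\ge h^p/\kappa^2$. Therefore
$$\frac{Q_r(e^{P_r}\varphi)}{Q_r(\varphi)}=\frac{\alpha_rG_r(\varphi)}{Q_r(\varphi)}=\bar f_r\{1+O(h)\},\qquad \bar f_r=\frac{F^*(f_r\varphi)}{F^*(\varphi)}\in[1/\kappa,1].$$

The left side is an average of $e^{P_r}$ over $J$, so it equals $e^{P_r(x')}$ for some $x'\in J$. For small $c$ we get $|P_r(x')|\le1+\log\kappa$. Markov's inequality gives
$$|P_r(x)-P_r(x')|\le pk^2h\|P_r\|_\infty\le\|P_r\|_\infty/2 .$$
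Taking $x$ to maximize $|P_r|$ yields $\|P_r\|_\infty\le B_0$.

For every $x$ it now follows that $e^{P_r(x)}=\bar f_r+O(k^2h)$. Sum over $r$ and use $\sum_r\bar f_r=1$. ∎

The next upper bound is of a standard type; compare Barron and Sheu (1991).

**Lemma 3.** *For every polynomial $P$ of degree at most $k$,*
$$\mathrm{TV}(Q_{rk},F^*)\le\tfrac12\|\log f_r-P\|_\infty .$$

**Proof.** Write $Q=Q_{rk}$. The function $\log(dQ/dF^*)$ differs from $\log f_r-P$ by a polynomial of degree at most $k$, and $Q-F^*$ annihilates such polynomials. Pinsker's inequality, applied in both directions, gives
$$4\,\mathrm{TV}^2\le\int\log\frac{dQ}{dF^*}\,d(Q-F^*)=\int(\log f_r-P)\,d(Q-F^*)\le2\,\mathrm{TV}\,\|\log f_r-P\|_\infty .\qquad∎$$

### Web Appendix B: Stability of the Identity (1.1)

#### B.1 Cartan's Theorem

We use the following theorem of Cartan (1928), in the form stated by Yamanoi (2023, Theorem 1.9).

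Consider a sequence of tuples $(y_0,\dots,y_M)$ of zero-free holomorphic functions on the unit disc, each tuple summing to zero. Call an index set $S$ a *C-class* if, for some $i\in S$, the ratios $y_r/y_i$ with $r\in S$ are locally uniformly bounded and $\sum_{r\in S}y_r/y_i\to0$ locally uniformly. Then, along a subsequence, either the whole index set is a C-class or there are two disjoint C-classes.

**Lemma 4.** *Let $y_1,\dots,y_M$ be zero-free and holomorphic on the unit disc, with $\sum_ry_r=1$ and all $y_r(0)>0$. Then $|y_r'(0)|\le C_M$.*

**Proof.** Otherwise take a sequence along which some $|y_r'(0)|\to\infty$, and put $y_0=-1$. A set that omits the index 0 is not a C-class, because its sum of ratios is at least 1 at the origin. So along a subsequence the whole index set is a C-class.

For some $i$, all the ratios $y_r/y_i$ then have bounded values and derivatives at the origin. Now $y_r=-(y_r/y_i)/(y_0/y_i)$, and $|y_0(0)/y_i(0)|\ge1$. Hence $y_r'(0)$ is bounded, a contradiction. ∎

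#### B.2 The Stability Theorem

Write $\|f\|$ for the supremum of $|f|$ on $I=[-1,1]$, and $\|f\|_t$ for its supremum on the disc $|z|\le t$.

**Proposition 1.** *Given $M$ and $B_0$, there are $N_0\ge1$ and $C_0$ with the following property. Let $k\ge1$ and $R\ge2$. Let $P_1,\dots,P_M$ be real polynomials in one variable of degree at most $k$, with $\|P_r\|\le B_0$. If $E=\sum_re^{P_r}-1$ satisfies $\|E\|\le R^{-N_0k}$, then $|P_r(1)-P_r(-1)|\le C_0/R$ for all $r$.*

The difficulty is that $E$ could be doubly exponentially large in $k$ away from $I$, so its smallness does not propagate directly to a disc. We rule out such growth by an approximate version of Borel's argument of differentiation and elimination.

We use four standard facts, in which $t\ge2$ and $f$ is entire.

- **(F1)** A polynomial $A$ of degree $\ell$ satisfies $\|A'\|\le\ell^2\|A\|$ and $\|A\|_t\le(3t)^\ell\|A\|$.
- **(F2)** The Taylor polynomial of $f$ of degree $\ell$ has error at most $t^{-\ell}\|f\|_t$ on $I$.
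- **(F3)** $\|f'\|\le2\|f\|/h+h\|f''\|$ for $0<h\le1$.
- **(F4)** $\|f\|_t^2\le\|f\|\,\|f\|_{9t^2}$. This is the three-circles theorem for $f\{(w+w^{-1})/2\}$ with radii $1$, $3t$ and $9t^2$.

**Proof.** In Steps 1 to 4 we show that $\|E\|_R\le1/2$ when $N_0$ is large. Suppose not. For each $j$, choose a counterexample with $N_0=j$. We suppress the index $j$ and put $L=jk\log R$. Then
$$L\to\infty,\qquad k\log R=o(L),\qquad\|E\|\le e^{-L},\qquad\|E\|_R>1/2 .$$

*Step 1: Definitions.* Put $P_0=0$. By a diagonal argument, we may assume that $\|P_r-P_s\|_{R^q}/L$ has a limit in $[0,\infty]$ for all $r,s\in\{0,\dots,M\}$ and all integers $q\ge1$. Write $r\sim s$ if this limit is zero for every $q$. This is an equivalence relation, and passing to a subsequence does not change it.

We use three terms for sequences.

- A sequence of functions $f$ is *negligible* if $\|f\|\le e^{-cL}$ eventually, for some $c>0$.
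- A sequence of polynomials $A$ is *tame* if $(\deg A)\log R=o(L)$ and $\log^+\|A\|=o(L)$.
- A tame sequence is *full* if $|\log\|A\||=o(L)$.

The $P_r$ are tame. Sums, products and, by (F1), derivatives of tame sequences are tame. Every subsequence of a tame sequence has a further subsequence that is either negligible or full.

Steps 2 and 3 prove the following claim.

> Let $S$ be a nonempty set of pairwise inequivalent indices. Along no subsequence is $f=\sum_{s\in S}A_se^{P_s}$ negligible with all the $A_s$ full.

*Step 2: Elimination.* Take a counterexample to the claim with $|S|$ minimal over all subsequences. Since $\|P_s\|\le B_0$, we have $|S|\ge2$. Also $\|f''\|\le e^{o(L)}$, so (F3) with $h=e^{-cL/2}$ shows that $f'$ is negligible.

Fix $s\in S$. The function
$$A_sf'-(A_s'+P_s'A_s)f=\sum_{r\in S\setminus\{s\}}W_re^{P_r}$$
is negligible, where
$$W_r=A_s(A_r'+P_r'A_r)-A_r(A_s'+P_s'A_s)$$
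is tame. Pass to a subsequence on which each $W_r$ is negligible or full. If any were full, dropping the negligible terms would give a smaller counterexample. So all the $W_r$ are negligible.

Fix $r\in S\setminus\{s\}$. The definition of $W_r$ gives
$$P_r'-P_s'=\frac{A_s'}{A_s}-\frac{A_r'}{A_r}+\frac{W_r}{A_rA_s}. \tag{B.1}$$

*Step 3: Growth on large discs.* Fix $q$ and let $t=R^q$. Let $\zeta$ run over the $\ell=o(L)$ zeros of $A_rA_s$, with multiplicity. For $u\in[2t,3t]$, set
$$U_1(u)=\sum_\zeta\log\Big(1+\frac{4t}{|u-|\zeta||}\Big),\qquad U_2(u)=\sum_\zeta\frac1{2\pi}\int_0^{2\pi}\frac{t\,dv}{|ue^{iv}-\zeta|}.$$

Average over $u\in[2t,3t]$. Each term of $U_1$ has mean at most $\int_{-1/2}^{1/2}\log(1+4/|v|)\,dv$. Each term of $U_2$ has mean at most
$$\frac1{4\pi t}\iint_{|z|\le3t}\frac{d\,\mathrm{area}(z)}{|z-\zeta|}\le\frac32 .$$
So some $u$ has $U_1(u)+U_2(u)\le C\ell$, where $C$ is an absolute constant.

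For $|z|=u$ and $x\in I$, we have $|x-\zeta|/|z-\zeta|\le1+4t/|u-|\zeta||$. Multiplying over the zeros of each polynomial gives
$$|A_r(z)A_s(z)|\ge e^{-C\ell}\|A_r\|\,\|A_s\|=e^{o(L)} .$$
By (F1), $|W_r(z)|\le e^{-c'L+o(L)}$ on this circle for some $c'>0$. The two logarithmic derivatives in (B.1) have total mean modulus at most $U_2(u)/t$ on the circle.

Hence the mean of $|P_r'-P_s'|$ on the circle is at most $C\ell/t+e^{-c'L+o(L)}$. By Cauchy's formula, $\|P_r'-P_s'\|_t$ is at most twice this mean. Integrating from the origin and using $t=e^{o(L)}$, we get
$$\|P_r-P_s\|_t\le2B_0+2C\ell+o(1)=o(L).$$
Since $q$ was arbitrary, $r\sim s$. This contradiction proves the claim.

*Step 4: There is only one class.* Let $\sigma_0=-1$, and let $\sigma_r=1$ for $r\ge1$. Choose a representative $s$ of each class, and write
$$E=\sum_s\Psi_se^{P_s},\qquad\Psi_s=\sum_{r\sim s}\sigma_re^{P_r-P_s}.$$
For every fixed $q$, $\log^+\|\Psi_s\|_{R^q}=o(L)$. The same therefore holds for some sequence $q=q_j$ that tends to infinity slowly.

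Let $A_s$ be the Taylor polynomial of $\Psi_s$ of degree $\lceil L/(q_j\log R)\rceil$. By (F2), $\|\Psi_s-A_s\|\le e^{-L+o(L)}$. Since $\|\Psi_s\|$ is bounded and $q_j\to\infty$, the $A_s$ are tame. Moreover, $\sum_sA_se^{P_s}$ is negligible.

Suppose a class omits the index 0. Its terms are positive on $I$ and one of them equals 1, so $\Psi_s\ge1$ on $I$ and $A_s$ is full. Pass to a subsequence on which every coefficient is negligible or full, and drop the negligible ones. This contradicts the claim.

Thus $r\sim0$ for all $r$, and $\|E\|_{R^6}\le e^{o(L)}$. Since $9R^2\le R^6$, (F4) gives $\|E\|_R^2\le e^{-L+o(L)}\to0$. This contradicts $\|E\|_R>1/2$.

*Step 5: Conclusion.* We now know that $\|E\|_R\le1/2$. The functions $y_r=e^{P_r}/(1+E)$ are holomorphic and zero-free on $|z|<R$, and they sum to one. On $I$ they are at least $e^{-2B_0}/M$.

Apply Lemma 4 on the disc of radius $R/2$ about each $x\in I$. It gives $|y_r'(x)|\le2C_M/R$, so $\log y_r$ varies by $O(1/R)$ on $I$. Finally, $P_r=\log y_r+\log(1+E)$ on $I$, and $\|E\|\le1/R$. ∎

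### Web Appendix C: Proofs of Theorem 1 and Corollary 1

#### C.1 The Lower Bound

Take $B_0$ from Lemma 2, and take $N_0$ and $C_0$ from Proposition 1. Put $K_0=\max(2,4C_0)$ and $R=K_0/D_0$. Since $D_0\le1$, we have $R\ge2$.

Suppose $d(Q_r,F^*)\le\varepsilon_k$ for all $r$. Adjust the constant terms so that $dQ_r=\alpha_re^{-P_r}dG_r$.

Let $\eta=D_0/2\le1/2$. Then $k^2\le\eta^{-2k}$ and $R\le\eta^{-\log_2K_0}$. In Lemma 2 with $\varepsilon=\varepsilon_k$, we have $h=\eta^{Nk/(2p+3)}$. We can therefore choose $N\ge2$, depending only on $(M,p,\kappa)$, such that for all $k$ and $D_0$,
$$k^2h\le c\qquad\text{and}\qquad CMk^2h\le R^{-N_0k}.$$

Restrict the $P_r$ to the segment between any two points of $\mathcal X$, parametrized by $I$. Lemma 2 shows that Proposition 1 applies. So each $P_r$ varies by at most $C_0/R\le D_0/4$ on $\mathcal X$.

It follows that $dQ_r/dG_r\ge e^{-D_0/4}$, and hence $\mathrm{TV}(Q_r,G_r)\le D_0/4$. Also $\varepsilon_k\le D_0/4$. For every $r$,
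$$d(F_r,F^*)\le d(F_r,G_r)+d(G_r,Q_r)+d(Q_r,F^*)\le3D_0/4 .$$
This contradicts the definition of $D_0$. ∎

#### C.2 The Matching Example

Let $F^*$ be uniform and $0<\beta\le1$. Put $f_1=1/(1+e^{-\beta x_1})$ and $f_r=(1-f_1)/(M-1)$ for $r\ge2$. These define a trial through $\alpha_r=F^*(f_r)$ and $dF_r=f_r\,dF^*/\alpha_r$. Its $\kappa$ depends only on $M$ and $p$.

We have $F_1(x_1)-F^*(x_1)=F^*\{x_1\tanh(\beta x_1/2)\}\ge c\beta$. Lemma 1 then gives $D_0\ge c_p\beta$.

Up to an additive constant, each $\log f_r$ equals $-\log(1+e^{\pm\beta x_1})$. This function is holomorphic and bounded by an absolute constant on the complex disc $|x_1|\le2/\beta$. Its Taylor polynomial of degree $k$ has error at most $C(\beta/2)^{k+1}$ on $I$. Lemma 3 gives $D_k\le(C_pD_0)^{k+1}$. ∎

#### C.3 Corollary 1

For a half-space $H=\{u^Tx>c\}$, give treated patients in Region $r$ the hazard $\exp\{-\omega(u^Tx-c)\}$. Give the controls a constant hazard. This is a model (2.1). As $\omega\to\infty$, the truncated time of a treated patient tends in probability to $t^*1_H(X)$, because the boundary of $H$ has probability zero.

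*(i)* Remove any redundant calibrated functions. The coefficients of $\hat P_r$ minimize a convex dual criterion, which converges to a strictly convex population criterion with a finite minimizer. So the coefficients converge in probability.

Let $Q_r$ be the limiting weighted distribution. The law of large numbers gives $\hat\Delta_r\to Q_r(m_{r1}-m_{r0})$ in probability. The augmented estimator has the same limit. Indeed, its regression coefficients converge, and the weighted means of the fitted values within an arm and over both arms have a common limit.

By Theorem 1 with $G_r=F_r$, there are $r$ and $H$ with $|Q_r(H)-F^*(H)|>\varepsilon_k$. For large $\omega$, we then have $|Q_r(m_{r1})-F^*(m_{r1})|>t^*\varepsilon_k$. Choose the control hazard so that $m_{r0}$ equals the constant $F^*(m_{r1})\in(0,t^*)$. In every other region, use hazard 1 in both arms.

All the estimands are now zero. The limit of $|\hat\Delta_r|$ exceeds $t^*\varepsilon_k$, while $\hat\Delta_s\to0$ for $s\ne r$. With variance estimates $\hat V_r$, the Wald statistic is at least $(\hat\Delta_r-\hat\Delta_s)^2/(\hat V_r+\hat V_s)$, which diverges.

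*(ii)* Let $G_r$ be the empirical covariate distribution of the treated patients in Region $r$, and let $\hat Q_r$ be its normalized weighted version. The binomial variance bound gives
$$\mathbb E\,d(G_r,F_r)\le\frac1{2\sqrt{n_{r1}}}\le\frac{\varepsilon_k}{2M}.$$
So with probability at least $1/2$, we have $d(G_r,F_r)\le\varepsilon_k$ for all $r$. On this event, Theorem 1 gives $\max_rd(\hat Q_r,F^*)>\varepsilon_k$.

Hence $\mathbb E\,d(\hat Q_r,F^*)\ge\varepsilon_k/(2M)$ for some $r$. By Fubini's theorem, some fixed $H$ satisfies $\mathbb E|\hat Q_r(H)-F^*(H)|\ge\varepsilon_k/(2M)$.

Use this $H$, and give the controls hazard $e^\omega$. The weights do not depend on the outcomes, so bounded convergence gives
$$\lim_{\omega\to\infty}\mathbb E|\hat\Delta_r-\Delta_r|=t^*\,\mathbb E|\hat Q_r(H)-F^*(H)| .$$
A large finite $\omega$ proves the claim. ∎

### Web Appendix D: Proof of Theorem 2

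For $\rho>1$, let $\mathcal E_\rho$ be the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. We use three classical facts (DeVore and Lorentz, 1993; Ahlfors, 1973).

- **Bernstein's theorems.** A polynomial of degree $k$ is at most $\rho^k\|P\|$ in modulus on $\mathcal E_\rho$. A function holomorphic on $\mathcal E_\rho$ has polynomial approximations of degree $k$ on $I$ with error $O(\rho_0^{-k})$, for every $1<\rho_0<\rho$.
- **The modular function.** The function $\lambda$ is a holomorphic covering of $\mathbb C\setminus\{0,1\}$ by the upper half-plane. For $0<v<1$, $\lambda(iy_v)=v$, where $y_v=(2/\pi)\mu(\sqrt v)$.
- **The Grötzsch ring.** The unit disc minus $[0,\sigma]$ is conformally equivalent to an annulus whose radii have ratio $e^{\mu(\sigma)}$.

Let $\chi_\rho$ map $\mathcal E_\rho$ conformally onto the unit disc, with $\chi_\rho(-1)=0$ and $\chi_\rho'(-1)>0$. By symmetry it maps $I$ onto $[0,\chi_\rho(1)]$. Since $\mathcal E_\rho\setminus I$ is conformally an annulus of ratio $\rho$,
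$$\mu\{\chi_\rho(1)\}=\log\rho . \tag{D.1}$$

#### D.1 Fast Calibration Forces Analytic Continuation

Suppose $\limsup D_k^{1/k}<1/\rho$ for some $\rho>1$. Then $D_k\le C\rho_1^{-k}$ for some $\rho_1>\rho$. Write $dQ_{rk}=f_re^{-P_{rk}}dF^*$. Lemma 2 gives $\|P_{rk}\|_\infty\le B_0$ for large $k$.

Let $V=P_{r,k+1}-P_{rk}$. By Markov's inequality, $|V|\ge\|V\|_\infty/2$ on a cube of side $1/\{2p(k+1)^2\}$. Therefore
$$Q_{rk}(V)-Q_{r,k+1}(V)\ge\frac{e^{-B_0}}\kappa F^*(V^2)\ge ck^{-2p}\|V\|_\infty^2 .$$
By Lemma 1 and Markov's inequality, the left side is at most $Ck^{2p+4}\|V\|_\infty(D_k+D_{k+1})$. Thus
$$\|P_{r,k+1}-P_{rk}\|_\infty\le Ck^{4p+4}\rho_1^{-k}. \tag{D.2}$$

So $P_{rk}$ converges uniformly to a continuous function $P_{r\infty}$. Since $d(Q_{rk},F^*)\to0$, we have $f_r=e^{P_{r\infty}}$ almost everywhere. We use this continuous version of $f_r$.

Restrict to any segment in $\mathcal X$, parametrized by $I$. By (D.2) and Bernstein's inequality, the restricted polynomials converge uniformly on $\mathcal E_\rho$. The identity $e^{P_{1\infty}}+e^{P_{2\infty}}=1$ extends from $I$ to $\mathcal E_\rho$. So the restriction of $f_1$ extends to a holomorphic map
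$$f:\mathcal E_\rho\to\mathbb C\setminus\{0,1\}.$$

#### D.2 The Sharp Constant

We now follow the classical route to Schottky's theorem through the modular function. Choose the segment that joins a minimum point of $f_1$ to a maximum point. Then $f(-1)=a$ and $f(1)=b$.

Lift $f$ through $\lambda$ to a holomorphic map $\tilde f$ into the upper half-plane, with $\tilde f(-1)=iy_a$. Since $f(I)\subset(0,1)$, uniqueness of path lifting gives $\tilde f(x)=iy_{f(x)}$ on $I$.

Apply the Schwarz lemma to $\{(\tilde f-iy_a)/(\tilde f+iy_a)\}\circ\chi_\rho^{-1}$. It gives
$$\nu:=\frac{y_a-y_b}{y_a+y_b}\le\chi_\rho(1).$$
By (D.1), $\log\rho\le\mu(\nu)$, that is, $1/\rho\ge\theta(a,b)$. This holds whenever $\limsup D_k^{1/k}<1/\rho<1$, which proves the lower bound.

For equality, take $\rho=1/\theta(a,b)$, so that $\chi_\rho(1)=\nu$. Define
$$f_1(x)=\lambda\left(iy_a\,\frac{1-\chi_\rho(x_1)}{1+\chi_\rho(x_1)}\right),\qquad f_2=1-f_1 .$$
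As $x_1$ runs over $I$, $f_1$ increases from $a$ to $b$. These functions define a trial as in C.2.

Both functions are zero-free and holomorphic in $x_1$ on the simply connected domain $\mathcal E_\rho$, so their logarithms are holomorphic there. Bernstein's approximation theorem and Lemma 3 give
$$\limsup_{k\to\infty}\max_r\mathrm{TV}(Q_{rk},F^*)^{1/k}\le\theta(a,b).$$
Since $d\le\mathrm{TV}$, equality holds for both distances. ∎

#### D.3 Equation (5.1)

The poles of the logistic function $f_1$ closest to $I$ are at $x_1=\pm i\pi/\beta$. They lie on the boundary of $\mathcal E_\rho$ for $\rho=(\pi+\sqrt{\pi^2+\beta^2})/\beta$.

Both $\log f_1$ and $\log f_2$ are holomorphic in $\mathcal E_\rho$, so Lemma 3 gives $\limsup D_k^{1/k}\le1/\rho$. If the inequality were strict, the argument of D.1 along the first coordinate would extend $f_1$ holomorphically across its poles. ∎

### Web Appendix E: Proof of Theorem 3

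*(i)* If $Q_r=F^*$, then $f_r(x)=\prod_jf_{rj}(x_j)$ with positive factors. The identity $\sum_rf_r=1$ is then a linear relation among product tensors. Lovitz and Petrov (2023) treat such relations in general; here positivity gives a short direct argument.

Fix a pattern $x^0$ and put $w_r=f_r(x^0)>0$. Call $j$ active if some $f_r$ depends on $x_j$. For each active $j$, choose a level $l_j$ such that the vector $v_j\in\mathbb R^M$ with entries
$$v_{rj}=f_{rj}(l_j)/f_{rj}(x_j^0)-1$$
is nonzero. Evaluate $\sum_rf_r=1$ at $x^0$, and at the patterns obtained by changing one or two active coordinates to these levels. This gives
$$\sum_rw_rv_{rj}=0,\qquad\sum_rw_rv_{ri}v_{rj}=0\quad(i\ne j).$$
So the $v_j$ and the all-ones vector are nonzero and pairwise orthogonal in the inner product with weights $w_r$. At most $M-1$ coordinates can be active.

For sharpness, take nonconstant functions $q_j(x_j)\in(0,1)$ for $j<M$, and put
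$$f_r=q_r\prod_{j<r}(1-q_j)\quad(r<M),\qquad f_M=\prod_{j<M}(1-q_j).$$
These sum to one and have additive logarithms. So $F^*$ has the calibrated form and the required moments, and uniqueness gives $Q_r=F^*$. The function $f_M$ depends on $M-1$ covariates.

*(ii)* Consider the $2\times2$ table formed by the two changes. For a function $f$ on this table, write $\det f=f^{00}f^{11}-f^{10}f^{01}$. Let $\Gamma=f_1^{11}-f_1^{10}-f_1^{01}+f_1^{00}$. Direct expansion gives
$$\det f_1=f_1^{00}\Gamma-AB,\qquad\det f_2=-f_2^{00}\Gamma-AB .$$
Hence $f_2^{00}\det f_1+f_1^{00}\det f_2=-AB$. The coefficients are positive and sum to one, so $|\det f_r|\ge|AB|$ for some $r$.

Both products in $\det f_r$ lie in $(0,1]$. Therefore
$$|AB|\le\left|\log f_r^{00}+\log f_r^{11}-\log f_r^{10}-\log f_r^{01}\right| .$$
The functions $\log f_r$ and $\log(dQ_r/dF^*)$ differ by a sum of main effects, which cancels in this contrast. The right side is thus at most $4\max_x|\log(dQ_r/dF^*)(x)|$. ∎
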